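# Low-rank representation from incomplete and noisy observations with polylogarithmically many singular value decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract** Splitting methods for low-rank representation spend one singular value decomposition (SVD) per iteration, and their worst-case iteration bounds grow polynomially with the size of the data. We show that this growth is unnecessary for the model with column-sparse errors and dense noise. For complete data, relative accuracy ε is reached with ε⁻² SVDs up to logarithmic factors, for every data matrix and every dictionary. The same holds for well-conditioned dictionaries when the entries are sampled at random at any rate, or are hidden by rectangular occlusions. No assumption of low rank or incoherence is made, and the data may depend on the sampling pattern. Outlier pursuit and nuclear norm matrix completion are special cases.

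**Keywords** Subspace segmentation · Low-rank representation · Matrix completion · Iteration complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

The low-rank representation (LRR) of Liu et al. [15] segments the columns of $X\in\mathbb R^{m\times n}$ into subspaces. It writes $X=AZ+E$, where $A$ is a dictionary, $Z$ has small nuclear norm and $E$ has few nonzero columns. Liang, Bai and Lin [14] allowed for dense noise of level $\delta\ge0$ and for a set $\Omega$ of observed entries. We study their constraint together with the standard error term of [15]:

$$\text{(P)}\qquad v^*=\min_{Z,E}\ \|Z\|_*+\lambda\|E\|_{2,1}\quad\text{s.t.}\quad\|P_\Omega(X-AZ-E)\|_F\le\delta .$$

Here $\lambda>0$, $\|E\|_{2,1}$ is the sum of the column lengths, and $P_\Omega$ sets the entries outside $\Omega$ to zero. The case $A=I$ is outlier pursuit [20]. The case $A=I$, $\lambda=1$ is nuclear norm matrix completion [2], because $\|E\|_*\le\|E\|_{2,1}$.

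**Definition 1** A pair $(Z,E)$ is an *ε-solution* of (P) if its objective is at most $(1+\varepsilon)v^*$ and $\|P_\Omega(X-AZ-E)\|_F\le(1+\varepsilon)\delta$.

The cost of solving such models is usually counted in SVDs, and existing guarantees are of three kinds.

The first kind applies to all data. It includes the convergence theorem of [14] and the $O(1/k)$ rates for splitting methods [3,8]. The constant in these rates contains the product of the Frobenius norms of a primal and a dual solution. For $A=I$ and $m=n$ this gives $O(\sqrt n/\varepsilon)$ SVDs. Linearizing the $Z$-subproblem, as in [14], also brings in the conditioning of $A$. Conditional gradient methods [9] take cheaper steps, but polynomially many.

The second kind gives few iterations when the data are close to an incoherent or non-spiky low-rank matrix [1,4,12]. The third gives local linear convergence under strict complementarity, with constants that depend on the instance [5]. Polylogarithmic bounds for all inputs are known for positive semidefinite programs [10], but (P) is not of that form.

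In this paper we prove that $\varepsilon^{-2}$ SVDs suffice, up to logarithmic factors, in three situations:

1. The data are complete and the dictionary is arbitrary.
2. Every data point is an image with an arbitrary rectangle missing, as in the occlusion experiments of [14].
3. The entries are observed independently with any probability $p$.

In the last two cases the bound is multiplied by the squared condition number of $A$. To our knowledge, these are the first polylogarithmic bounds for LRR, outlier pursuit and randomly sampled matrix completion that hold for all data. We do not cover the entrywise $l_1$ error term used in [14].

The method first reduces (P) to a crude primal-dual test. This idea comes from network flow algorithms [11,18,21], and our main contribution is the construction of the tests. For random sampling we use repeated truncation in the manner of Lyubarskii and Vershynin [16], and deletion of rows and columns as in [12,13]. The closest work is [12], which recovers a fixed low-rank matrix. Our test must instead work for all matrices at once, and must produce a dual certificate when no cheap completion exists.

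Section 2 collects notation and known facts. Section 3 describes the method. Section 4 constructs the tests and proves the main result, Theorem 2. Section 5 concludes.

## 2 Preliminaries

Let $N=m+n$ and $\ell=\lceil\log_2N\rceil$. The letters $C,c$ and the symbol $O(\cdot)$ refer to absolute constants. We write $|y|$ for the Euclidean length, $\|Y\|$ for the spectral norm, $\sigma_j(Y)$ for the $j$th largest singular value, and $\|Y\|_{(j)}=\sigma_1(Y)+\dots+\sigma_j(Y)$. A *line* is a row or a column.

An *operation* is an SVD or a product of matrices of order $O(N)$, together with $O(N^2)$ scalar steps. Arithmetic is exact. One initial SVD of $A$ removes its right singular factor, so we assume that $A$ is $m\times m$. Its condition number is denoted by $\kappa$.

**Lemma 1** [17] *For symmetric $S$ and $H$, the second derivative of $s\mapsto\log\operatorname{tr}\exp(S+sH)$ is at most $\|H\|^2$.*

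**Lemma 2** (Bernstein's inequalities [19, Sect. 2.8]) *Let $0<\theta\le1$.*

*(a) If $g_1,\dots,g_q$ are independent uniform sign vectors and $K\ge|u||v|$, then $q^{-1}\sum_s\langle u,g_s\rangle\langle v,g_s\rangle$ is within $\theta K$ of $\langle u,v\rangle$ with probability at least $1-2e^{-cq\theta^2}$.*

*(b) A binomial variable with mean $\mu$ is within $\theta\mu+Cx/\theta$ of $\mu$ with probability at least $1-2e^{-x}$.*

## 3 The method

### 3.1 Reformulation and duality

Deciding whether $v^*\le t$ reduces to the case $t=1$ on dividing $X$ and $\delta$ by $t$. Put $M=P_\Omega(X)$ and

$$\mathcal K=\{P_\Omega(AZ+E+F):\ \|Z\|_*+\lambda\|E\|_{2,1}\le1,\ \|F\|_F\le\delta\}.$$

Then $v^*\le1$ if and only if $M\in\mathcal K$. On matrices $Y=[y_1,\dots,y_n]$ supported on $\Omega$, the support function of $\mathcal K$ is the norm

$$\nu(Y)=\max\Big\{\|A^{\mathrm T}Y\|,\ \max_j|y_j|/\lambda\Big\}+\delta\|Y\|_F .$$

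**Definition 2** An *α-test* receives a matrix $G$ supported on $\Omega$ and returns one of the following:

- a *representation*, that is, a triple $(Z,E,F)$ exhibiting $G\in\alpha\mathcal K$;
- a *witness*, that is, a nonzero $Y$ supported on $\Omega$ with $\langle G,Y\rangle\ge\nu(Y)$.

### 3.2 From a crude test to an accurate solution

The dilation of a matrix $B$ is $\left[\begin{smallmatrix}0&B\\B^{\mathrm T}&0\end{smallmatrix}\right]$. Let $S(Y)$ be the block diagonal matrix whose blocks are the dilations of $A^{\mathrm T}Y,\ y_1/\lambda,\dots,y_n/\lambda$. Its order is at most $N^2$. Define

$$h(Y)=\log\operatorname{tr}\exp S(Y)+\sqrt{1+\delta^2\|Y\|_F^2}.$$

Then $h\ge\nu$ and $h(0)\le2\ell+1$. By Lemma 1,

$$h(Y+\Delta)\le h(Y)+\langle\nabla h(Y),\Delta\rangle+\tfrac12\nu(\Delta)^2. \tag{1}$$

The gradient has the form $\nabla h(Y)=AZ+E+F$ with $F=\delta^2Y/\sqrt{1+\delta^2\|Y\|_F^2}$. The matrix $Z$ and the columns of $\lambda E$ are twice the upper right corners of the blocks of $\exp S(Y)/\operatorname{tr}\exp S(Y)$. In a positive semidefinite block, twice the nuclear norm of this corner is at most the trace. Hence $(Z,E,F)$ exhibits $P_\Omega\nabla h(Y)\in\mathcal K$. It is computed from one SVD of $A^{\mathrm T}Y$.

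**Algorithm 1** Start from $Y=0$. While $h(Y)\ge\langle M,Y\rangle$, repeat the following steps.

- **Step 1** Compute $G=M-P_\Omega\nabla h(Y)$ and apply the α-test to $(\alpha/\varepsilon)G$.
- **Step 2** If it returns a representation, multiply this by $\varepsilon/\alpha$, add the triple of $\nabla h(Y)$, and return the sum.
- **Step 3** Otherwise scale the witness $\Delta$ so that $\nu(\Delta)=\varepsilon/\alpha$, and replace $Y$ by $Y+\Delta$.

**Theorem 1** *Within $O(\alpha^2\ell/\varepsilon^2)$ iterations, Algorithm 1 either exhibits $M\in(1+\varepsilon)\mathcal K$ or proves $M\notin\mathcal K$.*

*Proof* In Step 2 we have $G\in\varepsilon\mathcal K$, so $M\in(1+\varepsilon)\mathcal K$. In Step 3 we have $\langle G,\Delta\rangle\ge(\varepsilon/\alpha)^2$. By (1), the quantity $h(Y)-\langle M,Y\rangle$ then drops by at least $\varepsilon^2/(2\alpha^2)$. It is initially at most $2\ell+1$. Once it is negative, $\langle M,Y\rangle>\nu(Y)$, and so $M\notin\mathcal K$. □

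## 4 Complexity analysis

### 4.1 Complete data and occlusions

**Lemma 3** *If $\Omega$ admits an α-test for $A=I$ and all $\lambda,\delta$, then it admits a κα-test for every invertible $A$, at the same cost up to $O(1)$ operations.*

*Proof* The dictionary $\sigma I$ reduces to $I$ on replacing $(G,\lambda,\delta)$ by $(G/\sigma,\lambda\sigma,\delta/\sigma)$. Run the test for $\sigma=\|A\|$. A witness remains a witness for $A$. In a representation, replace $Z$ by $\sigma A^{-1}Z$. □

Our two main tests for $A=I$ share the following *halving scheme*. Let $u=\max\{1,1/\lambda,\delta\}$. Since $\nu(G)\le2u\|G\|_F$, the matrix $G$ is its own witness if $\|G\|_F\ge2u$. Otherwise we start from the residual $R=G$ and run phases, each of which moves part of $R$ into a representation.

- If a phase starts with $\|R\|_F=e$ and ends with $\|R\|_F>\max\{e/2,2\delta\}$, we return $R$ as a witness.
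- As soon as $\|R\|_F\le\max\{u/N,2\delta\}$, we stop. Assigning $R$ to the appropriate one of $Z,E,F$ exhibits $R\in2\mathcal K$ and completes the representation.

There are at most $\ell+1$ phases, and each has $e>1/N$. For each construction we must bound the cost of a phase and show that a returned $R$ is a witness.

**Lemma 4** *For complete data and $A=I$ there is an $O(\ell)$-test using $O(\ell)$ operations.*

*Proof* In a phase, put $a=e^2/8$. Move the singular components of $R$ with singular value above $a$ into $Z$. Then move the columns longer than $\lambda a$ into $E$. Each move adds at most $e^2/a=8$ to the objective, and afterwards $\nu(R)\le a+\delta\|R\|_F$.

Throughout, $R=PGD$ for an orthogonal projector $P$ and a coordinate projector $D$. Thus $\langle G,R\rangle=\|R\|_F^2$. If $\|R\|_F>\max\{e/2,2\delta\}$, this is at least $a+\delta\|R\|_F$. □

**Lemma 5** *For complete data and arbitrary $A$ there is an $O(\ell^2)$-test using $O(\ell^2)$ operations.*

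*Proof* The problem is invariant under rotations of $\mathbb R^m$, so let $A=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ with $\sigma_i\ge0$. We split the rows into groups and test each group separately. A witness for one group, extended by zero, is a witness for $G$. If no group gives a witness, we add the representations. Put $w=\max\{1/\lambda,\delta\}$.

The rows with $w/N<\sigma_i<Nw$ form $O(\ell)$ groups of condition number at most 2. Lemmas 3 and 4 apply to these.

On the rows with $\sigma_i\le w/N$, run the test for the dictionary $\sigma I$ with $\sigma=w/N$. A witness remains valid. In a representation, move $\sigma Z$ into $E$ if $w=1/\lambda$, and into $F$ otherwise. In the first case $\lambda\|\sigma Z\|_{2,1}\le\|Z\|_*$. In the second, $\|\sigma Z\|_F\le\delta\|Z\|_*$.

On the rows with $\sigma_i\ge Nw$, return $Z=A^{-1}G$ if $\|Z\|_*\le2$. Otherwise let $W$ be the polar factor of $Z$ and put $Y=A^{-1}W$. Then $\|A^{\mathrm T}Y\|=1$ and $\|Y\|_F\le1/w$. Hence $\nu(Y)\le2<\|Z\|_*=\langle G,Y\rangle$. □

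**Lemma 6** *Suppose that the rows are the pixels of an image, and that the missing entries of each column form an axis-parallel rectangle, possibly empty. Then for $A=I$ there is an $O(\ell^3)$-test using $O(\ell)$ operations.*

*Proof* An interval is a disjoint union of dyadic intervals, with at most two of each length. So the complement of $\Omega$ splits into at most $4(\ell+1)^2$ sets, each of which contains, in every column, at most one dyadic rectangle of a fixed shape. Such rectangles are equal or disjoint. The restriction of a matrix $Y$ to one of these sets is therefore block diagonal up to permutations, with submatrices of $Y$ as blocks.

It follows that $\nu(P_\Omega Y)\le\gamma\nu(Y)$, where $\gamma=1+4(\ell+1)^2$. Apply Lemma 4 to $G/\gamma$. A witness $Y$ gives the witness $P_\Omega Y$ for $G$, and a representation is multiplied by $\gamma$. □

### 4.2 Uniform properties of random sampling

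From now on each entry belongs to $\Omega$ independently with probability $p$. The proof of Lemma 6 does not apply, since $P_\Omega$ can increase the spectral norm by a power of $N$.

We may assume $p\ge N^{-3}$, because otherwise $\Omega$ is empty with probability at least $1-1/N$. We may also assume that $N$ exceeds any given absolute constant. Indeed, for $A=I$ the inequality $\|G\|_F<2u$ gives $G\in2\sqrt N\mathcal K$ directly. Put

$$\mathcal D=p^{-1}P_\Omega-\mathrm{Id},\qquad\eta=p\,\ell^{-32}.$$

Call a matrix *τ-spread* if its spectral norm is at most 1 and its rows have squared length at most $\tau$. Let $\mathcal T_\tau$ consist of all $k^{-1/2}UV^{\mathrm T}$, where $1\le k\le N$ and $U\in\mathbb R^{m\times k}$, $V\in\mathbb R^{n\times k}$ are τ-spread. Its members have Frobenius norm at most 1.

The next lemma is related to the max-norm bounds of [6]. Its use of level sets follows [7].

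**Lemma 7** *With probability at least $1-1/N$,*

$$|\langle\mathcal D\Delta,\Gamma\rangle|\le\ell^{-6}\quad\text{for all }\Delta,\Gamma\in\mathcal T_\eta, \tag{2}$$

$$\|P_\Omega\Delta\|_F^2\le2^{s+1}p\quad\text{for all }\Delta\in\mathcal T_{2^s\eta},\quad s=0,\dots,4\ell. \tag{3}$$

*Proof* Fix $\tau$. We first show that for $x\ge N^{-6}$ the class $\mathcal T_\tau$ has an entrywise $x$-net whose cardinality has logarithm at most $C\ell^2\tau/x^2$.

Write $\Delta_{ij}=\langle u_i,v_j\rangle$, where $u_i$ and $v_j$ are the rows of $k^{-1/4}U$ and $k^{-1/4}V$. Put

$$q_i=\frac{\tau|u_i|^2}{\sqrt k\,x^2},\qquad q_j'=\frac{\tau|v_j|^2}{\sqrt k\,x^2},\qquad q_{ij}=\min\{q_i,q_j'\}.$$

Then $\sum q_i+\sum q_j'\le2\tau/x^2$ and $|u_i||v_j|\le x\sqrt{q_{ij}}$.

If $q_{ij}<1$, approximate $\Delta_{ij}$ by zero. Otherwise use the average of $\langle u_i,g_s\rangle\langle v_j,g_s\rangle$ over $s\le\lceil C\ell q_{ij}\rceil$. By Lemma 2(a), some sequence of sign vectors makes all these averages accurate to $x/2$.

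The approximant is determined by the first $\lceil C\ell q_i\rceil$ numbers $\langle u_i,g_s\rangle$ for each $i$ with $q_i\ge1$, and by the corresponding lists for the columns. These are $O(\ell\tau/x^2)$ numbers of modulus at most $\sqrt N$. Rounding them to multiples of $N^{-8}$ changes each average by at most $x/2$. Each rounded number, with its line, takes $O(\ell)$ bits to describe. This proves the net bound.

Now let $\theta=\ell^{-7}$ and $S=\Delta\pm\Gamma$ with $\Delta,\Gamma\in\mathcal T_\tau$. Consider the $O(\ell/\theta)$ levels $x_t=2(1+\theta)^{-t}$, $t\ge0$, that exceed $N^{-4}$. For each level, use the net to approximate $S$ entrywise within $\theta x_t$. Let $T_t$ be the set where the approximant has modulus at least $x_t$. Then

$$\{|S_{ij}|\ge(1+\theta)x_t\}\subset T_t\subset\{|S_{ij}|\ge(1-\theta)x_t\},$$

and consequently

$$\sum_t(x_t^2-x_{t+1}^2)\mathbf 1_{T_t}(i,j)=(1+O(\theta))S_{ij}^2+O(N^{-8}). \tag{4}$$

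The set $T_t$ belongs to a fixed family whose cardinality has logarithm at most $C\ell^2\tau/(\theta x_t)^2$. It is empty unless $x_t^2\le16\tau$, because $|S_{ij}|\le2\sqrt\tau$. Lemma 2(b) and a union bound therefore give, with probability at least $1-N^{-2}$ and for all $S$ and $t$,

$$\big|\,p^{-1}|T_t\cap\Omega|-|T_t|\,\big|\le\theta|T_t|+\frac{C\ell^2\tau}{p\,\theta^3x_t^2}.$$

Multiply by $x_t^2-x_{t+1}^2\le2\theta x_t^2$ and sum over $t$. With (4) and $p\ge N^{-3}$, this yields

$$|\langle\mathcal DS,S\rangle|\le C\theta+C\ell^3\tau/(p\,\theta^3).$$

For $\tau=2^s\eta$ the right side is $C(\ell^{-7}+2^s\ell^{-8})$. Polarization gives (2), and the choice $\Gamma=0$ gives (3). A union bound over $s$ finishes the proof. □

We now fix $\Omega$ satisfying (2) and (3). Everything that follows is deterministic.

Call $H$ *flat of weight $w$* if $H=UWV^{\mathrm T}$ with η-spread $U,V$ and $\|W\|_F\le w$, where $W$ has order at most $N$. Setting lines to zero preserves this property. By an SVD of $W$ and summation by parts, $H$ is a nonnegative combination of members of $\mathcal T_\eta$ whose coefficients sum to

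$$\sum_k\sigma_k(W)(\sqrt k-\sqrt{k-1})\le w\sqrt{1+\ln N}.$$

Hence

$$\|P_\Omega H\|_F\le\ell\sqrt p\,w,\qquad|\langle\mathcal DH,\Gamma\rangle|\le\ell^{-5}w\quad(\Gamma\in\mathcal T_\eta). \tag{5}$$

**Lemma 8** *(a) If $R$ is supported on $\Omega$ and its lines have length at most $b$, then for all $j$*

$$\|R\|_{(j)}\le\ell^{18}bj+2\sqrt{pj}\,\|R\|_F .$$

*(b) Let $H$ be flat of weight $w$. If the lines of $H$ have length at most $b\sqrt p$ and those of $p^{-1}P_\Omega H$ have length at most $b$, then for all $j$*

$$\|\mathcal DH\|_{(j)}\le\ell^{18}bj+\ell^{-5}w\sqrt j .$$

*Proof* It suffices to bound the inner product with $\Gamma=UV^{\mathrm T}$, where $U$ and $V$ have $j$ orthonormal columns. Give each line of $\Gamma$ the least level $s\ge0$ for which the corresponding row of $U$ or $V$ has squared length at most $2^s\eta$. All levels are at most $4\ell$. For $s\ge1$ there are at most $2j/(2^s\eta)$ rows of level $s$, and at most as many columns.

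Let $\Gamma_0\in\sqrt j\,\mathcal T_\eta$ be the part of $\Gamma$ whose row and column both have level 0. Split the rest into two pieces for each $s\ge1$. The first has rows of level $s$ and columns of level at most $s$. The second has columns of level $s$ and rows of smaller level.

Each piece lies in $\sqrt j\,\mathcal T_{2^s\eta}$ and is supported on at most $2j/(2^s\eta)$ lines. By (3), its inner product with $R$ has modulus at most

$$b\sqrt{2j/(2^s\eta)}\cdot\sqrt{2^{s+1}pj}=2\ell^{16}bj .$$

Thus $|\langle R,\Gamma-\Gamma_0\rangle|\le16\ell^{17}bj$. Also $|\langle R,\Gamma_0\rangle|\le\sqrt{2pj}\,\|R\|_F$ by (3). This proves (a).

For (b), the same estimate bounds $\langle p^{-1}P_\Omega H,\Gamma-\Gamma_0\rangle$. The matrix $\Gamma-\Gamma_0$ lies on at most $2j/\eta$ lines and has Frobenius norm at most $\sqrt j$, so $|\langle H,\Gamma-\Gamma_0\rangle|\le2\ell^{16}bj$. Finally, (5) bounds $\langle\mathcal DH,\Gamma_0\rangle$. □

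### 4.3 The test for random sampling

Let $A=I$. We use the halving scheme and maintain

$$G=P_\Omega(L+Z+E)+R,$$

starting from $L=Z=E=0$. To *delete* lines means to set them to zero in $L$ and $R$ and to add the removed entries to $Z$. Deletions are permanent. The matrices $Z$ and $E$ are supported on deleted lines, so

$$\langle G,R\rangle=\|R\|_F^2+\langle L,R\rangle . \tag{6}$$

A phase must therefore make $R$ small in spectral norm while keeping it almost orthogonal to $L$. When the scheme stops, $L$ is added to $Z$.

For a phase starting with $\|R\|_F=e$, put

$$a=e^2/32,\qquad b=\ell^{-21}a,\qquad r=4pe^2/a^2,\qquad r_k=r\ell^{-k}.$$

Note that $r=4096p/e^2$ and $ar/p=128$. Below, only singular vectors with nonzero singular values are used.

**Algorithm 2** (one phase)

- **Step 1** Delete the lines on which $R$ is longer than $b$. Denote the resulting $L,R$ by $L_0,R_0$.
- **Step 2** Let $U_0$ be an orthonormal basis for the span of the columns of $L_0$ and the first $\lfloor r\rfloor$ left singular vectors of $R_0$. Delete the rows on which $U_0$ has squared length above $p\ell^{-64}$, and let $D$ be the projector onto the remaining rows. Let $U$ consist of the left singular vectors of $DU_0$ with singular value at least $\ell^{-4}$.
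- **Step 3** Do the following for $k=0$, and then for $k=1,2,\dots$ as long as $r_k\ge1$.
  - (a) If $k=0$, put $H_0=UU^{\mathrm T}R$. If $k\ge1$, put $H_k=RQ$, where $Q$ is the orthogonal projector onto the span of the first $\lfloor r_k\rfloor$ right singular vectors of $R$ and the first $\lfloor r_k\rfloor$ of $U^{\mathrm T}R$.
  - (b) Delete the lines for which the corresponding row of a singular factor of $H_k$ has squared length above $\eta$. Let $H'$ be $H_k$ with these lines set to zero. Next delete the lines on which $H'$ is longer than $b\sqrt p$ or $p^{-1}P_\Omega H'$ is longer than $b$. Let $\widetilde H_k$ be what remains of $H'$.
  - (c) Replace $L$ by $L+p^{-1}\widetilde H_k$ and $R$ by $R-p^{-1}P_\Omega\widetilde H_k$.
- **Step 4** Delete the columns of $R$ longer than $3\lambda a$. In this step the removed entries of $R$ go to $E$ instead of $Z$.

Since $r\le4096N^2$, Step 3 has at most $\ell$ rounds. Step 2 ensures that

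$$\text{the rows of }U\text{ have squared length at most }p\ell^{-56},\qquad\|(I-UU^{\mathrm T})DU_0\|\le\ell^{-4}. \tag{7}$$

**Lemma 9** *Suppose that $\operatorname{rank}L\le r$ when the phase starts. Then round $k$ deletes at most $\ell^{47}r_k/p$ lines, and*

$$\operatorname{rank}H_k\le2r_k,\qquad\|H_k\|_*\le11ar_k,\qquad\|H_k\|_F\le\ell a\sqrt{r_k}. \tag{8}$$

*At the end of the phase, $\|R\|\le3a$ and $\|U^{\mathrm T}R\|\le6a/\ell^2$.*

*Proof* Define the norms

$$[B]_k=\max_{j\ge1}\frac{\|B\|_{(j)}}{j+\sqrt{r_kj}} .$$

They do not increase under multiplication by contractions, and they satisfy

$$[B]_k\le\min\{\|B\|,\ \|B\|_F/\sqrt{r_k}\},\qquad\sigma_j(B)\le(1+\sqrt{r_k/j})\,[B]_k . \tag{9}$$

In particular $\sigma_{\lfloor r_k\rfloor+1}(B)\le2[B]_k$. Also $[B]_{k+1}\le\sqrt\ell\,[B]_k$.

Put $\beta=\ell^{-3}a$. We prove by induction that at the start of round $k$ we have $[R]_k\le3a$ and $R-H_k=B_k+S_k$, where $B_k$ vanishes on deleted lines, $S_k=0$ for $k\ge1$, and

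$$\|B_k\|\le2a+4k\beta,\qquad\|U^{\mathrm T}B_k\|\le6k\beta,\qquad[S_k]_{k+1}\le\beta . \tag{10}$$

*The case $k=0$.* Since $2\sqrt p\,e=a\sqrt r$, Lemma 8(a) gives $[R_0]_0\le a$. We have $R=DR_0$, and we take

$$B_0=(I-UU^{\mathrm T})D(I-U_0U_0^{\mathrm T})R_0,\qquad S_0=(I-UU^{\mathrm T})DU_0U_0^{\mathrm T}R_0 .$$

Then $\|B_0\|\le\sigma_{\lfloor r\rfloor+1}(R_0)\le2a$ and $U^{\mathrm T}B_0=0$. By (7), $[S_0]_1\le\sqrt\ell\,\ell^{-4}a\le\beta$.

*The size of round $k$.* The rank bound in (8) holds by construction. The other two bounds follow from $\sigma_j(H_k)\le\sigma_j(R)$, $[R]_k\le3a$ and (9).

The first deletion in (b) removes at most $4r_k/\eta$ lines and makes $H'$ flat of weight $\ell a\sqrt{r_k}$. By (5), $\|p^{-1}P_\Omega H'\|_F^2\le\ell^4a^2r_k/p$. The second deletion thus removes at most $2(\ell^{44}+\ell^{46})r_k/p$ lines. The total is at most $\ell^{47}r_k/p$.

*The induction step.* Let $D_1,D_2$ be the coordinate projectors that annihilate exactly the rows and columns deleted in round $k$. The new residual is

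$$R^+=D_1B_kD_2+T,\qquad T=D_1S_kD_2-\mathcal D\widetilde H_k .$$

Lemma 8(b) gives $[\mathcal D\widetilde H_k]_{k+1}\le\max\{\ell^{18}b,\ \ell^{-7/2}a\}\le\beta$. Hence $[T]_{k+1}\le2\beta$ and $[R^+]_{k+1}\le3a$.

By (7) and the count of deleted lines,

$$\|U^{\mathrm T}(I-D_1)B_k\|_F\le3a\sqrt{\ell^{-9}r_k}\le\beta\sqrt{r_{k+1}} .$$

So $U^{\mathrm T}R^+$ differs from $U^{\mathrm T}B_kD_2$ by a matrix of $[\cdot]_{k+1}$-norm at most $3\beta$. For $j=\lfloor r_{k+1}\rfloor+1$, Weyl's inequality and (9) give

$$\sigma_j(R^+)\le\|B_k\|+4\beta,\qquad\sigma_j(U^{\mathrm T}R^+)\le\|U^{\mathrm T}B_k\|+6\beta .$$

By the choice of $Q$ in round $k+1$, the matrix $B_{k+1}=R^+(I-Q)$ satisfies (10).

At the first $k\ge1$ with $r_k<1$, the formula in (a) gives $Q=0$, so $R=B_k$. The final bounds follow from (10) and $k\le\ell$, and Step 4 preserves them. □

**Lemma 10** *If (2) and (3) hold, the halving scheme with Algorithm 2 is an $\ell^{O(1)}$-test for $A=I$ using $O(\ell^2)$ operations.*

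*Proof* By (8), a phase increases the rank of $L$ by at most $3r$. The parameter $r$ grows at least fourfold from one phase to the next. Thus the hypothesis of Lemma 9 always holds. Moreover $p^{-1}\|H_k\|_*\le C\ell^{-k}$, so $\|L\|_*\le C\ell$ throughout.

*Cost.* By (5) and (8), round $k$ increases $\|R\|_F$ by at most $2\ell^{2-k/2}e$. Hence $\|R\|_F\le5\ell^2e$ during the phase.

Each deletion in Steps 1–3 involves $q\le\ell^{65}r/p=O(\ell^{65}/e^2)$ lines. A matrix supported on $q$ lines has rank at most $q$. So the deletion increases $\|Z\|_*$ by at most

$$2\|L\|_*+\sqrt q\,\|R\|_F=\ell^{O(1)} .$$

Step 4 adds at most $\|L\|_*+\|R\|_F^2/(3a)=O(\ell^4)$ to the objective. There are $O(\ell^2)$ deletions in all. A returned representation therefore exhibits $G\in\ell^{O(1)}\mathcal K$.

*Witness.* Consider $R$ at the end of a phase. It vanishes on all deleted lines, so

$$\langle L,R\rangle=\langle L_0,R\rangle+p^{-1}\langle H_0,R\rangle+p^{-1}\sum_{k\ge1}\langle H_k,R\rangle .$$

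The columns of $L_0$ lie in the range of $U_0$, and those of $H_0$ lie in the range of $U$. By (7) and Lemma 9,

$$\|U_0^{\mathrm T}R\|=\|(DU_0)^{\mathrm T}R\|\le\|U^{\mathrm T}R\|+\ell^{-4}\|R\|\le7a/\ell^2 .$$

The three terms are thus $O(a/\ell)$, $O(a/\ell^2)$ and $O(a/\ell)$. For large $N$ we obtain $|\langle L,R\rangle|\le a$.

If $\|R\|_F>\max\{e/2,2\delta\}$, then $\|R\|_F^2>8a$, and (6) gives

$$\langle G,R\rangle\ge3a+\tfrac12\|R\|_F^2\ge3a+\delta\|R\|_F\ge\nu(R).$$

The last inequality uses Lemma 9 and Step 4. □

### 4.4 The complexity bound

**Theorem 2** *Let $0<\varepsilon\le1$. A deterministic algorithm computes an ε-solution of (P) as follows.*

1. *If the data are complete, it uses $O(\varepsilon^{-2}\ell^7\log(2\ell/\varepsilon))$ operations, for all $X,A,\lambda,\delta$.*
2. *If the missing entries are rectangular occlusions as in Lemma 6, it uses $O(\kappa^2\varepsilon^{-2}\log^C(2N\kappa/\varepsilon))$ operations, for all $X,\lambda,\delta$ and all $A$ of full row rank.*
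3. *Let $\Omega$ be sampled at random at any rate $p\in(0,1]$. With probability at least $1-1/N$ over $\Omega$, the bound of part 2 holds simultaneously for all $X,\lambda,\delta,\varepsilon$ and all $A$ of full row rank.*

*Proof* We first bracket $v^*$. For $G$ supported on $\Omega$, let $K(G)$ be the least objective subject to $P_\Omega(AZ+E)=G$. Then $v^*$ is the minimum of $K(M-F)$ over $F$ supported on $\Omega$ with $\|F\|_F\le\delta$.

In parts 2 and 3, put $c_0=\min\{1/\|A\|,\lambda\}$. Then

$$c_0\|G\|_F\le K(G)\le\kappa\sqrt N\,c_0\|G\|_F .$$

So $t_0=c_0(\|M\|_F-\delta)_+$ satisfies $t_0\le v^*\le\kappa\sqrt N\,t_0$.

In part 1, take $A$ diagonal and put $c_i=\min\{1/\sigma_i,\lambda\}$, with $1/0=\infty$. Writing $G_i$ for the $i$th row, we have

$$\max_ic_i|G_i|\le K(G)\le N^{3/2}\max_ic_i|G_i| .$$

Let $t_0$ be the least $t\ge0$ with $\sum_i(|M_i|-t/c_i)_+^2\le\delta^2$. It is found by sorting and solving one quadratic equation, and $t_0\le v^*\le N^{3/2}t_0$.

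If $t_0=0$, return $Z=E=0$. Otherwise bisect the bracket on a logarithmic scale, running Algorithm 1 at each trial level $t$ with accuracy $\varepsilon/3$. A run either proves $t<v^*$ or returns a pair with objective at most $(1+\varepsilon/3)t$ and residual at most $(1+\varepsilon/3)\delta$. The run at the upper end of the bracket must return a pair.

Stop when the ratio of the endpoints is at most $1+\varepsilon/3$. The pair stored for the upper endpoint is then an ε-solution. This takes $O(\log(2\ell/\varepsilon))$ runs in part 1 and $O(\log(2N\kappa/\varepsilon))$ runs otherwise.

Theorem 1 bounds the cost of each run. We use the test of Lemma 5 for part 1, of Lemmas 3 and 6 for part 2, and of Lemmas 3, 7 and 10 for part 3. The event in Lemma 7 depends only on $\Omega$, which gives the asserted uniformity. □

## 5 Conclusion

At any fixed relative accuracy, LRR on complete data costs no more than one SVD, up to a polylogarithmic factor, whatever the data and the dictionary. The same holds for outlier pursuit and nuclear norm completion under random sampling or rectangular occlusion.

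The result concerns worst-case complexity in exact arithmetic. The constants and logarithmic powers for random sampling are very large, and we make no claim of practical speed. It remains open whether $\varepsilon^{-2}$ can be lowered to $\varepsilon^{-1}$, whether $\kappa$ can be removed for incomplete data, and whether a similar bound holds for the entrywise $l_1$ error term.
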